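\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\ttt}{\tilde t}
\newcommand{\SL}{\Sigma^{\mathrm{L}}_{in}}
\newcommand{\SF}{\Sigma^{\mathrm{F}}_{in}}

\title{\bf Efficient Eigenvector-Assisted Inference for Signal-Plus-Noise Matrix Models with an Unknown Noise Distribution}
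\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the Bernstein--von Mises theorem of Xie and Wu for the rows of a low-rank signal matrix. Their generalized posterior rests on an estimating equation that is linear in the data, and its smallest covariance requires the noise variance to be a known function of the signal. We let the entire law of an entry be an unknown smooth function of its mean, and we learn the score from the matrix itself. For every row, the resulting posterior is asymptotically normal, has the nominal coverage, and is at least as concentrated as the best calibrated posterior of Xie and Wu. When the signal values fill a continuum, it merges in total variation with the exact posterior of an oracle who knows the noise law and all other rows. The gain in variance can be arbitrarily large. At isolated signal values, as in block models, the inverse variance replaces the Fisher information. A convolution theorem shows that the same procedure is efficient in both cases and in mixtures of the two.
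\end{abstract}

\noindent{\it Keywords:} adaptive estimation, Bernstein--von Mises theorem, generalized Bayesian inference, semiparametric efficiency, spectral embedding

\tableofcontents

\section{Introduction}

\subsection{Background}

Weighted networks and partially observed similarity matrices are often modeled as a low-rank signal $\rho_nX_0X_0\T$ plus independent noise. The rows $x_{01},\ldots,x_{0n}$ of $X_0$ describe the individual units. The scaled leading eigenvectors of the data matrix $A$ estimate each row with an asymptotically normal error \citep{athreya,cape,xie}, but they make no use of the noise distribution.

\citet{xw} insert these eigenvectors into a weighted estimating equation for one row and turn the equation into a generalized posterior. Their Theorems 4.1--4.4 give asymptotic normality, a Bernstein--von Mises limit, and valid credible sets, all without a likelihood. Their Proposition 4.1 identifies the best weight. Two limitations remain. The best weight involves the variance function of the noise, which the user must supply. It is also best only among equations linear in the entries of $A$. We ask how much precision is really lost by not knowing the likelihood.

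\subsection{Overview}

Put $t_{ij}=x_{0i}\T x_{0j}$, and suppose that the law of $A_{ij}$ depends on $t_{ij}$ in an unknown smooth way. Write $\rho_nv_n(t)$ for its variance and $\rho_n\cI_n(t)$ for its Fisher information. Define
\begin{equation}\label{eq:two}
\SL=\frac1n\sum_{j=1}^n\frac{x_{0j}x_{0j}\T}{v_n(t_{ij})},\qquad
\SF=\frac1n\sum_{j=1}^n\cI_n(t_{ij})\,x_{0j}x_{0j}\T .
\end{equation}
Then $\SL\preceq\SF$. The optimal covariance of \citet{xw} is $(\SL)^{-1}$. The Cram\'er--Rao bound for an oracle who knows the noise law and the other rows is $(\SF)^{-1}$. We construct an estimating equation that uses neither $v_n$ nor the likelihood and has the following properties.
\begin{enumerate}[(a),noitemsep]
\item For every row, the central limit theorem, the Bernstein--von Mises theorem and the coverage theorem hold, with a covariance no larger than $(\SL)^{-1}$.
\item If the signal values fill a continuum, the covariance is $(\SF)^{-1}$, and the generalized posterior merges with the oracle's posterior.
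\item An isolated signal value contributes $1/v_n$ in place of $\cI_n$, and no regular estimator does better. The procedure is not told which values are isolated.
\end{enumerate}
The proofs also cover fixed weights under general heteroskedastic noise, which is the setting of \citet{xw}. There we need four moments in place of sub-Gaussian tails and $n\rho_n\gtrsim\log n$ in place of $n\rho_n\gg(\log n)^{4\xi}$ with $\xi>1$. We drop their condition on powers of the noise matrix, and the tilted empirical likelihood is covered for sparse graphs as well.

The main difficulty is centering. A nonlinear function of $A_{ij}$ is usable only if its mean is known, as a function of $t_{ij}$, to within $o\{(n\rho_n)^{-1/2}\}$. The estimates of $t_{ij}$ have errors of order $(n\rho_n)^{-1/2}$ and depend on the same data. We show that these errors cancel to order $(n\rho_n)^{-1}$ in smooth averages over the whole matrix.

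\subsection{Related work}

The closest work is \citet{xw}; theorem numbers refer to its arXiv version. With a Bernoulli likelihood, the oracle covariance is attained by the one-step estimator of \citet{xx}, which \citet{xie} analyzes for sparser graphs, and by the surrogate posteriors of \citet{wx1,wx2}. Related row-wise results are due to \citet{cfmy} for matrix completion with Gaussian noise, \citet{hg} for generalized latent factor models, and \citet{xh} for multilayer latent space models. The efficiency statements in this literature concern a specified family of distributions.

Entrywise transformations are known to help spectral methods. \citet{perry} apply the score of a known noise density, and \citet{gallagher} compare transformations of edge weights. \citet{mry} estimate the score of i.i.d.\ additive noise in order to denoise the whole matrix. To our knowledge, a row-wise efficiency bound for an unknown signal-dependent noise law, and a posterior attaining it, have not been obtained before.

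Several ingredients are classical. Adaptive estimation with an estimated score goes back to \citet{stone} and \citet{bickel}. Approximating a score by a growing list of moments is an idea of \citet{newey}, and weights from a nonparametric variance estimate appear in \citet{carroll}. The criteria come from \citet{ch}, \citet{schennach} and \citet{chib}. We use the leave-one-out device as in \citet{abbe}.

\subsection{Organization}

Section \ref{sec:model} describes the model and Section \ref{sec:method} the procedure. Section \ref{sec:main} states the results, Section \ref{sec:ex} computes the gain in examples, and Section \ref{sec:disc} discusses limitations. The Supplementary Material contains the proofs.

\medskip\noindent\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $e_j$ for a standard basis vector, and $\preceq$ for the semidefinite order. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. The abbreviation w.p.a.1 means with probability tending to one. The row index $i$ may depend on $n$.

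\section{Signal-Plus-Noise Matrix Models}\label{sec:model}

We observe the symmetric matrix
\[
A=\rho_nX_0X_0\T+E,\qquad X_0\in\R^{n\times d},
\]
where $(E_{jk})_{j\le k}$ are independent and centered. The rank $d$ is fixed, and $\rho_n\in(0,1]$ is treated as given. We take $x_{0i}$ as the parameter. \citet{xw} use $\rho_n^{1/2}x_{0i}$, so their rate $\sqrt n$ becomes $\sqrt{n\rho_n}$ here.

To learn the score we assume that $A_{jk}\sim Q_{nt_{jk}}$, where
\begin{equation}\label{eq:family}
Q_{nt}=\rho_n\Lambda_t+\{1-\rho_n\Lambda_t(\R)\}\delta_0,\qquad \int a\,d\Lambda_t(a)=t,
\end{equation}
and $(\Lambda_t)$ is an unknown family of finite measures. In the \emph{dense case}, $\rho_n=1$ and each $\Lambda_t$ is a probability measure. In the \emph{sparse case}, $\rho_n\to0$ and $\Lambda_t(\{0\})=0$. Some link between the laws of different entries is needed for a gain: when only conditional means are restricted, the inverse-variance bound is already the efficient one \citep{chamberlain}.

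\begin{example}[Binary and signed graphs]\label{ex:graph}
The random dot product graph has $\Lambda_t=t\delta_1+(1-t)\delta_0$ in the dense case and $\Lambda_t=t\delta_1$ in the sparse case. If each pair is linked with probability $\rho_n$ and a link carries a sign with mean $t$, then $\Lambda_t=\frac{1+t}2\delta_1+\frac{1-t}2\delta_{-1}$.
\end{example}

\begin{example}[Noisy matrix completion]\label{ex:mc}
Let $\rho_n=1$. With probability $p\in(0,1]$, let $A_{jk}=(t_{jk}+\eta_{jk})/p$, and otherwise let $A_{jk}=0$. The errors $\eta_{jk}$ are i.i.d.\ and centered, with an unknown density.
\end{example}

Let $U_A$ contain the eigenvectors of the $d$ largest eigenvalues of $A$, and let $S_A$ be the diagonal matrix of their positive parts. The spectral embedding is $\check X=\rho_n^{-1/2}U_AS_A^{1/2}$. Let $\tx_j$ be the projection of its $j$th row onto the parameter space $\Theta=\{x:\|x\|\le r\}$, and put $\ttt_{jk}=\tx_j\T\tx_k$.

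Since $X_0$ is identified only up to an orthogonal transformation, the results involve an alignment. Put $U=X_0(X_0\T X_0)^{-1/2}$, and let $W$ be an orthogonal matrix for which $U\T\check XW$ is symmetric and positive semidefinite. The same $W$ serves all rows, and the procedure does not use it.

\section{Eigenvector-Assisted Estimation with a Learned Score}\label{sec:method}

\subsection{The estimating equation}

Given a score $\hat\psi_i(a,t)$ and a slope $\hat J_i(t)$, define
\[
g_{ij}(x)=\bigl\{\hat\psi_i(A_{ij},\ttt_{ij})-\rho_n\hat J_i(\ttt_{ij})\,\tx_j\T(x-\tx_i)\bigr\}\tx_j .
\]
The $Z$-estimator solves $\sum_jg_{ij}(x)=0$. It has the closed form
\begin{equation}\label{eq:Z}
\hat x_i=\tx_i+\hat G_i^{-1}\frac1{n\rho_n}\sum_{j=1}^n\hat\psi_i(A_{ij},\ttt_{ij})\tx_j,\qquad
\hat G_i=\frac1n\sum_{j=1}^n\hat J_i(\ttt_{ij})\tx_j\tx_j\T .
\end{equation}
A \emph{fixed weight} $h_n$ corresponds to
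\begin{equation}\label{eq:fixed}
\hat\psi_i(a,t)=h_n(t)(a-\rho_nt),\qquad\hat J_i(t)=h_n(t).
\end{equation}
This is the equation of \citet{xw} with both arguments of their weight evaluated at the spectral fit. Evaluating the weight there leaves the limiting covariance unchanged.

\subsection{Learning the score}

Set
\[
b_n=(n\rho_n)^{-1/7},\qquad K_n=\lceil\log(n\rho_n)\rceil,\qquad\gamma_n=b_n/K_n .
\]
Fix a sequence $(\omega_q)$ dense in $(0,\infty)$ with $\omega_q\le q$. Let $\phi(a)\in\R^{2K_n+1}$ have first coordinate $a$ and remaining coordinates $\sin(\omega_qa)$ and $1-\cos(\omega_qa)$, $q\le K_n$. Fix a smooth function $\chi$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{l\in\mathbb Z}\chi(u-l)=1$. With $u=t/b_n-l$, put
\[
\chi_l(t)=\chi(u),\qquad z_l(t)=(1,u,u^2,u^3,u^4)\T .
\]
The support of $\chi_l$ is called cell $l$. Only the $O(1/b_n)$ cells meeting $[-r^2,r^2]$ are used.

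\medskip\noindent\textbf{Step 1: Local regression.} Pool all entries to form
\[
\hat M_l=\frac1{n^2}\sum_{j,k}(\chi_lz_lz_l\T)(\ttt_{jk}),\qquad
\hat B_l=\frac1{n^2\rho_n}\sum_{j,k}\phi(A_{jk})(\chi_lz_l\T)(\ttt_{jk}),
\]
and let $\hat m_l(t)=\hat B_l\hat M_l^{-1}z_l(t)$. The number
\[
\hat\theta_l=\min\bigl[1,\{\lambda_{\min}(\hat M_l)/\gamma_n-1\}_+\bigr]
\]
records whether the signal values in the cell are spread widely enough for this fit.

\medskip\noindent\textbf{Step 2: Optimal combination.} Let $\rho_n\hat\Gamma_l$ be the covariance matrix of the vectors $\phi(A_{jk})$ under weights proportional to $\chi_l(\ttt_{jk})$. Put
\[
\hat\beta_l=(\hat\Gamma_l+K_n^{-1}I)^{-1}\hat m_l'(lb_n).
\]

\noindent\textbf{Step 3: Inverse variance.} From row $i$, compute
\[
\hat w_{il}=\frac{\gamma_n+n^{-1}\sum_j\chi_l(\ttt_{ij})}{\gamma_n+(n\rho_n)^{-1}\sum_j\chi_l(\ttt_{ij})(A_{ij}-\rho_n\ttt_{ij})^2}.
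\]
The \emph{learned score} and its slope are
\begin{equation}\label{eq:learned}
\begin{aligned}
\hat\psi_i(a,t)&=\sum_l\chi_l(t)\bigl[\hat\theta_l\hat\beta_l\T\{\phi(a)-\rho_n\hat m_l(t)\}+(1-\hat\theta_l)\hat w_{il}(a-\rho_nt)\bigr],\\
\hat J_i(t)&=\sum_l\chi_l(t)\bigl[\hat\theta_l\hat\beta_l\T\hat m_l'(t)+(1-\hat\theta_l)\hat w_{il}\bigr].
\end{aligned}
\end{equation}
When $\hat\theta_l=0$, the quantities $\hat m_l$ and $\hat\beta_l$ are not needed. Steps 1 and 2 are carried out once for all rows, and no sample splitting is used.

\subsection{Generalized Bayesian estimation}

For a prior density $\pi$ on $\Theta$, the generalized posterior is $\pi_{in}(x\mid A)\propto e^{\ell_{in}(x)}\pi(x)$. We use the three criteria of \citet{xw}.

\medskip\noindent\textbf{M-criterion.} Here $\ell_{in}$ is a quadratic function with gradient $\sum_jg_{ij}(x)$.

\medskip\noindent\textbf{GMM criterion.} The generalized method of moments uses
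\[
\ell_{in}(x)=-\frac12\Bigl\{\sum_jg_{ij}(x)\Bigr\}\T\Bigl\{\sum_jg_{ij}(\tx_i)g_{ij}(\tx_i)\T\Bigr\}^{-1}\Bigl\{\sum_jg_{ij}(x)\Bigr\}.
\]

\noindent\textbf{ETEL criterion.} The exponentially tilted empirical likelihood uses $\ell_{in}(x)=\sum_j\log p_j(x)$, where $p(x)$ is the probability vector of largest entropy with $\sum_jp_jg_{ij}(x)=0$. If there is no such vector, $\ell_{in}(x)=-\infty$.

\section{Main Results}\label{sec:main}

\subsection{Large sample properties of the $Z$-estimator}

\begin{assumption}[Sampling model]\label{as:model}
\leavevmode
\begin{enumerate}[(i),noitemsep,topsep=0pt]
\item $\max_j\|x_{0j}\|\le r_0$ for a constant $r_0<r$, and $\lambda_{\min}(X_0\T X_0)\ge cn$.
\item $n\rho_n\ge c\log n$.
\item $\E(|A_{jk}|+A_{jk}^4)\le C\rho_n$ and $\mathrm{var}(A_{jk})\ge c\rho_n$ for all $j,k$.
\item $\|E\|=O_P\{(n\rho_n)^{1/2}\}$.
\end{enumerate}
\end{assumption}

For large enough $r$, these conditions follow from Assumption 1 of \citet{xw}. Item (iv) follows from (ii) and (iii) for bounded entries \citep{bvh} and for $\rho_n=1$ \citep{latala}.

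\begin{assumption}[Noise family]\label{as:family}
Model \eqref{eq:family} holds, in the dense or the sparse case, for $t$ in an open interval $\cT$. All $t_{jk}$ lie in a fixed compact interval $\cT_0\subset\cT$. Moreover:
\begin{enumerate}[(i),noitemsep,topsep=0pt]
\item $\sup_t\int(1+a^4)\,d\Lambda_t<\infty$.
\item $\Lambda_t$ has a density $f_t$ with respect to a common $\sigma$-finite measure, and $t\mapsto f_t^{1/2}$ is continuously differentiable in $L^2$, with derivative $\frac12s_tf_t^{1/2}$.
\item $|\partial_t^q\int e^{\mathrm i\omega a}\,d\Lambda_t(a)|\le C(1+|\omega|)^C$ for $1\le q\le5$, $t\in\cT$ and $\omega\in\R$.
\end{enumerate}
\end{assumption}

Item (ii) is the usual regularity condition for a one-parameter family. Item (iii) concerns only the characteristic function and holds, for instance, for every location family.

Let $s_{nt}$ be the score of $Q_{nt}$. It equals $s_t$, except that in the sparse case
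\[
s_{nt}(0)=-\frac{\rho_n\int s_t\,d\Lambda_t}{1-\rho_n\Lambda_t(\R)}.
\]
Write $\E_t$ for expectation under $Q_{nt}$, and put $\cI_n(t)=\rho_n^{-1}\E_ts_{nt}^2$ and $v_n(t)=\rho_n^{-1}\E_t(a-\rho_nt)^2$. Let $M_l$ and $\theta_l$ be defined like $\hat M_l$ and $\hat\theta_l$, with $t_{jk}$ in place of $\ttt_{jk}$. The numbers $\theta_{ij}=\sum_l\chi_l(t_{ij})\theta_l\in[0,1]$ are deterministic.

We treat two cases together.
\begin{description}[noitemsep]
\item[Case (F).] The score is \eqref{eq:fixed}, where $c\le h_n\le C$ and $|h_n'|+|h_n''|\le C$. Assumption \ref{as:family} is not imposed. Put $\psi_{ij}=h_n(t_{ij})E_{ij}$ and $J_{ij}=h_n(t_{ij})$.
\item[Case (L).] The score is \eqref{eq:learned}, and Assumption \ref{as:family} holds. Put
\[
\psi_{ij}=\theta_{ij}s_{nt_{ij}}(A_{ij})+(1-\theta_{ij})\frac{E_{ij}}{v_n(t_{ij})},\qquad
J_{ij}=\theta_{ij}\cI_n(t_{ij})+\frac{1-\theta_{ij}}{v_n(t_{ij})}.
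\]
\end{description}
In both cases define
\[
G_{in}=\frac1n\sum_jJ_{ij}x_{0j}x_{0j}\T,\qquad
\Omega_{in}=\frac1{n\rho_n}\sum_j\E(\psi_{ij}^2)x_{0j}x_{0j}\T,\qquad
V_{in}=G_{in}^{-1}\Omega_{in}G_{in}^{-1}.
\]

\begin{theorem}\label{thm:Z}
Suppose Assumption \ref{as:model} holds. In cases (F) and (L), the eigenvalues of $G_{in}$ and $\Omega_{in}$ lie in $[c,C]$, the matrix $\hat G_i$ is invertible w.p.a.1, and
\[
\sqrt{n\rho_n}(W\T\hat x_i-x_{0i})=G_{in}^{-1}\frac1{\sqrt{n\rho_n}}\sum_{j=1}^n\psi_{ij}x_{0j}+o_P(1).
\]
Moreover, $V_{in}^{-1/2}\sqrt{n\rho_n}(W\T\hat x_i-x_{0i})\Rightarrow\mathrm N(0,I_d)$. In case (L),
\begin{equation}\label{eq:order}
V_{in}\preceq G_{in}^{-1}\preceq(\SL)^{-1}.
\end{equation}
\end{theorem}

By \eqref{eq:order} and Proposition 4.1 of \citet{xw}, the learned score is asymptotically at least as precise as each of their estimators. This holds for every row and needs no further condition on the signal values.

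\subsection{Convergence of the generalized posterior}

\begin{assumption}[Prior]\label{as:prior}
The density $\pi$ is fixed, continuous and positive on $\Theta$.
\end{assumption}

Let $\Sigma_{in}=G_{in}$ for the M-criterion, and let $\Sigma_{in}=V_{in}^{-1}$ for the GMM and ETEL criteria.

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Suppose Assumptions \ref{as:model} and \ref{as:prior} hold. Let $\pi^*_{in}(u\mid A)$ be the generalized posterior density of $u=\sqrt{n\rho_n}W\T(x-\hat x_i)$. In cases (F) and (L), for each of the three criteria and every $\kappa\ge0$,
\[
\int_{\R^d}(1+\|u\|^\kappa)\left|\pi^*_{in}(u\mid A)-\frac{\exp(-u\T\Sigma_{in}u/2)}{\det(2\pi\Sigma_{in}^{-1})^{1/2}}\right|du=o_P(1).
\]
\end{theorem}

\subsection{Generalized Bayesian inference}

Let $x_i^*$ and $\hat V_B$ be the posterior mean and covariance. Let $\mathcal E_{in}$ be the set of $x$ for which $(x-\hat x_i)\T\hat V_B^{-1}(x-\hat x_i)$ is at most the $(1-\alpha)$ quantile of the $\chi^2_d$ law.

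\begin{theorem}[Posterior mean and coverage]\label{thm:cover}
Under the conditions of Theorem \ref{thm:bvm}, $\sqrt{n\rho_n}(x_i^*-\hat x_i)=o_P(1)$. For the GMM and ETEL criteria, $\Pp(Wx_{0i}\in\mathcal E_{in})\to1-\alpha$. The same holds for the M-criterion if $G_{in}-\Omega_{in}\to0$.
\end{theorem}

\subsection{Efficiency}

Let $\mu_n$ be the empirical distribution of the $n^2$ values $t_{jk}$. The next condition asks that most signal values in row $i$ be either isolated or surrounded by other signal values.

\begin{assumption}[Signal values]\label{as:design}
There are a fixed finite set $\cD$, possibly empty, and $\delta>0$ with the following properties.
\begin{enumerate}[(i),noitemsep,topsep=0pt]
\item No $t_{jk}$ satisfies $0<\mathrm{dist}(t_{jk},\cD)<\delta$.
\item For each $\eta>0$ there is $c_\eta>0$ such that, for large $n$, all but $\eta n$ of the indices $j$ with $t_{ij}\notin\cD$ satisfy $\mu_n(B)\ge c_\eta b_n$ for every interval $B\subset[t_{ij}-2b_n,t_{ij}+2b_n]$ of length $b_n/9$.
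\end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:design}
Assumption \ref{as:design} holds if all rows belong to a fixed finite set. If the rows are i.i.d., $x_{01}\T x_{02}$ has a density and $n\rho_n\to\infty$, then almost surely it holds with $\cD=\emptyset$ for every fixed $i$.
\end{proposition}

For random rows, the theorems are read conditionally on $X_0$. The efficient information will be
\[
\Sigma^*_{in}=\frac1n\sum_{j:\,t_{ij}\notin\cD}\cI_n(t_{ij})\,x_{0j}x_{0j}\T+\frac1n\sum_{j:\,t_{ij}\in\cD}\frac{x_{0j}x_{0j}\T}{v_n(t_{ij})}.
\]
Call a family $\Lambda'$ \emph{compatible} if it satisfies Assumption \ref{as:family} and agrees with $\Lambda$ at every $t_{jk}$, for every $n$. Let $\Pp_{u,\Lambda'}$ be the law of $A$ under $\Lambda'$ when $x_{0i}$ is replaced by $x_{0i}+u/\sqrt{n\rho_n}$. A sequence of statistics $T_n$ is \emph{regular with limit} $\mathcal L$ if
\[
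\sqrt{n\rho_n}(T_n-x_{0i})-u\Rightarrow\mathcal L\quad\text{under }\Pp_{u,\Lambda'}
\]
for every $u\in\R^d$ and every compatible $\Lambda'$. We allow $T_n$ to use the unperturbed matrix $X_0$, for example through $W$.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose Assumptions \ref{as:model}--\ref{as:design} hold and the learned score is used.
\begin{enumerate}[(a),noitemsep,topsep=0pt]
\item Both $G_{in}$ and $\Omega_{in}$ equal $\Sigma^*_{in}+o(1)$. Hence Theorem \ref{thm:bvm} holds with $\Sigma_{in}=\Sigma^*_{in}$, and the coverage is nominal, for all three criteria.
\item Suppose $\Sigma^*_{in}\to\Sigma^*$. Then $W\T\hat x_i$ is regular with limit $\mathrm N\{0,(\Sigma^*)^{-1}\}$. The limit of every regular sequence is the convolution of this normal law with a probability measure.
\end{enumerate}
\end{theorem}

Let $\Pi_i^{\mathrm{or}}$ be the exact posterior of $x_{0i}$ given $(A_{ij})_{j\ne i}$ when $\Lambda$ and $(x_{0j})_{j\ne i}$ are known. Its prior is $\pi$, restricted to those $x$ with $x\T x_{0j}\in\cT$ for all $j\ne i$.

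\begin{theorem}[Merging with the oracle posterior]\label{thm:oracle}
Suppose Assumptions \ref{as:model}--\ref{as:design} hold with $\cD=\emptyset$ and the learned score is used. For each of the three criteria, the total variation distance between the generalized posterior law of $W\T x$ and $\Pi_i^{\mathrm{or}}$ is $o_P(1)$.
\end{theorem}

\section{Examples}\label{sec:ex}

Suppose $\cD=\emptyset$. By \eqref{eq:two}, the gain over the optimally weighted estimator of \citet{xw} is governed by $\cI_n(t)v_n(t)$. If this product is at least $R$ at all signal values, then the asymptotic variance drops by a factor of at least $R$ in every direction.

\medskip\noindent\emph{Example \ref{ex:graph} (continued).}
For the random dot product graph, take $\cT=(0,1)$. Then $\cI_nv_n=1$, and we obtain the covariance of \citet{xx} without specifying the Bernoulli law. For the signed graph, take $\cT=(-1,1)$. Then $\cI_n(t)=1/(1-t^2)$ and $v_n(t)=1-\rho_nt^2$. In the sparse case the product tends to $1/(1-t^2)$, which is large when the signs are reliable.

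\medskip\noindent\emph{Example \ref{ex:mc} (continued).}
Let the error have variance $\sigma^2$, a finite fourth moment, and an absolutely continuous density with finite Fisher information $\mathcal J$. Assumption \ref{as:family} holds on any bounded interval, and
\[
\cI_n(t)=p\mathcal J,\qquad \cI_n(t)v_n(t)=\mathcal J\{\sigma^2+(1-p)t^2\}.
\]
For Laplace errors and $p=1$, the variance is halved. For Gaussian errors, the model of Scenario II in \citet{xw}, the product is $1+(1-p)t^2/\sigma^2$. If $p<1$ and $t\neq0$, it is unbounded as $\sigma$ decreases.

\section{Discussion}\label{sec:disc}

The cost of an unknown likelihood depends on the set of signal values. The matrix reveals the noise law at the values that occur. The score is a derivative in the signal, so it is revealed only where nearby values occur too.

The results have limits. If the noise law varies between entries with the same mean, the learned score can be biased, and only case (F) applies. When Assumption \ref{as:design} fails, Theorems \ref{thm:Z}--\ref{thm:cover} still hold, but we have not identified the efficiency bound. The tuning sequences were chosen to keep the proofs short, and we have not studied finite-sample performance.

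\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Technical preparations}

We drop the index $n$ from $\rho,b,K,\gamma$ and write $x_j=x_{0j}$. Put
\[
\eps=(n\rho)^{-1/2}=b^{7/2},\qquad\bar a_{jk}=\rho+|A_{jk}|+A_{jk}^2 .
\]
The letter $L$ denotes a factor of the form $CK^C$, which may change between occurrences. Thus $Lb^\kappa\to0$ for each $\kappa>0$. Apart from the prior, the procedure is equivariant under orthogonal maps. We therefore write $\tx_j$ and $\hat x_i$ for $W\T\tx_j$ and $W\T\hat x_i$, and put $\delta_j=\tx_j-x_j$. Note that $\E A_{jk}^2\le C\rho$.

\subsection{Large sample properties of the spectral embedding}

Let $D=X_0\T X_0/n$ and $\xi_j=(n\rho)^{-1}D^{-1}\sum_kE_{jk}x_k$.

\begin{lemma}\label{lem:embed}
Under Assumption \ref{as:model}:
\begin{enumerate}[(a),noitemsep,topsep=0pt]
\item $\sum_j\|\delta_j\|^2=O_P(n\eps^2)$ and $\sum_j\|\delta_j-\xi_j\|=O_P(n\eps^2)$.
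\item $\|\delta_i\|=O_P(\eps)$. There are vectors $(\delta'_j)$, jointly independent of row $i$ of $A$, with $\sum_j\|\delta_j-\delta_j'\|^2=O_P(\eps^2)$.
\item $\max_j\sum_k\bar a_{jk}=O_P(n\rho)$ and $(n\rho)^{-1}\sum_j\bar a_{ij}(\|\delta_i\|^2+\|\delta_j\|^2)=O_P(\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\bar A=A/(n\rho)=UDU\T+\bar E$, so that $\|\bar E\|=O_P(\eps)$. Let $\Pi=U_AU_A\T$. Weyl's inequality and the Davis--Kahan theorem give $\|\bar A(I-\Pi)\|=O_P(\eps)$ and $\|(I-\Pi)U\|=O_P(\eps)$. Hence
\[
\bar A\Pi U=UD+\bar EU+O_P(\eps^2).
\]
The entries of $U\T EU$ have variance $O(\rho)$, so $U\T\bar A\Pi U=D+O_P(\eps^2)$. W.p.a.1 we have $\check X\check X\T=n\bar A\Pi$, and the definition of $W$ then gives
\begin{equation}\label{eq:formula}
\check XW=\sqrt n\,\bar A\Pi U(U\T\bar A\Pi U)^{-1/2}.
\end{equation}
It follows that $\check XW=X_0+(n\rho)^{-1}EX_0D^{-1}+R$ with $\|R\|_{\mathrm F}=O_P(\sqrt n\eps^2)$. The middle term has Frobenius norm $O_P(\sqrt n\eps)$. By the Cauchy--Schwarz inequality, this proves (a) before the projection onto $\Theta$. The projection does not increase the error of a row. It moves a row only if the error exceeds $r-r_0$, and so moves it by at most $(r-r_0)^{-1}$ times the squared error. This proves (a).

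(b) Form $A'$ by setting row and column $i$ of $E$ to zero, and mark the resulting quantities with a prime. The new noise matrix has norm at most $\|E\|$. Row $i$ of $A'$ is $\rho x_i\T X_0\T$, so the eigenvector equation gives $\|e_i\T U_{A'}\|=O_P(n^{-1/2})$. By independence, $\|e_i\T EU_{A'}\|=O_P(\rho^{1/2})$. Therefore
\[
\|(\bar A-\bar A')\Pi'\|\le\frac{\|e_i\T EU_{A'}\|+\|E\|\,\|e_i\T U_{A'}\|}{n\rho}=O_P(\eps/\sqrt n).
\]
The Davis--Kahan theorem gives the same bound for $\Pi-\Pi'$, and hence for
\[
\bar A\Pi-\bar A'\Pi'=\bar A(\Pi-\Pi')+(\bar A-\bar A')\Pi'.
\]
By \eqref{eq:formula} and its analogue for $A'$, $\|\check XW-\check X'W'\|_{\mathrm F}=O_P(\eps)$. Projection onto $\Theta$ is a contraction, which proves the second claim. Finally,
\[
\sqrt n\,e_i\T\bar A'\Pi'U=x_i\T D^{1/2}U\T\Pi'U=x_i\T D^{1/2}+O_P(\eps),
\]
and $U\T\bar A'\Pi'U=D+O_P(\eps)$. Thus $\|\delta_i'\|=O_P(\eps)$, and so $\|\delta_i\|=O_P(\eps)$.

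(c) We have $\sum_kA_{jk}^2\le2\|E\|^2+Cn\rho^2$ and $|a|\le\min(|a|,1)+a^2$. Chernoff's bound gives $\Pp\{\sum_k\min(|A_{jk}|,1)>Mn\rho\}\le e^{-(M-C)n\rho}$. A union bound and Assumption \ref{as:model}(ii) prove the first claim. For the second, use $\|\delta_j\|^2\le2\|\delta_j'\|^2+2\|\delta_j-\delta_j'\|^2$. Given $A'$, the mean of $\sum_j\bar a_{ij}\|\delta_j'\|^2$ is at most $C\rho\sum_j\|\delta_j'\|^2=O_P(n\rho\eps^2)$. The remaining terms are $O_P(\eps^2)\sum_j\bar a_{ij}$ by (b).
\end{proof}

\subsection{Averages evaluated at the spectral embedding}

\begin{lemma}\label{lem:avg}
Suppose Assumption \ref{as:model} holds. Consider $N$ deterministic pairs $(\varphi,F)$, which may depend on $n$, with $|\varphi(a)|\le\rho+|a|+a^2$ and $F:\Theta^2\to\R$. Suppose $F$ and its first derivatives are bounded by $L_1$ and its second derivatives by $L_2$. Put $\tau_n=\eps^2(L_2+L_1\sqrt N)$ and $\bar\varphi_{jk}=\rho^{-1}\E\varphi(A_{jk})$. Uniformly over the pairs,
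\begin{gather}
\frac1{n^2\rho}\sum_{j,k}\varphi(A_{jk})F(\tx_j,\tx_k)=\frac1{n^2}\sum_{j,k}\bar\varphi_{jk}F(x_j,x_k)+O_P(\tau_n),\label{eq:pool}\\
\frac1{n\rho}\sum_j\varphi(A_{ij})\{F(\tx_i,\tx_j)-F(x_i,x_j)\}=\frac1n\sum_j\bar\varphi_{ij}\,\partial_1F(x_i,x_j)\delta_i+O_P(\tau_n).\label{eq:row}
\end{gather}
\end{lemma}

\begin{proof}
We repeatedly use that the maximum of $N$ variables with second moments at most $y^2$ is $O_P(y\sqrt N)$. For deterministic vectors $c_j$ with $\|c_j\|\le CL_1$, the second moment of $n^{-1}\sum_jc_j\T\xi_j$ is at most $CL_1^2/(n^2\rho)\le CL_1^2\eps^4$. By Lemma \ref{lem:embed}(a), uniformly over $N$ such choices,
\begin{equation}\label{eq:lin}
n^{-1}\sum_jc_j\T\delta_j=O_P(\tau_n).
\end{equation}

Write $\varphi(A_{jk})=\rho\bar\varphi_{jk}+\varphi^\circ_{jk}$. Then $|\bar\varphi_{jk}|\le C$, and $\varphi^\circ_{jk}$ is centered with variance at most $C\rho$. With subscripts denoting evaluation at $(x_j,x_k)$,
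\[
F(\tx_j,\tx_k)=F_{jk}+\partial_1F_{jk}\delta_j+\partial_2F_{jk}\delta_k+O\{L_2(\|\delta_j\|^2+\|\delta_k\|^2)\}.
\]
By Lemma \ref{lem:embed}(a) and (c), the remainder contributes $O_P(L_2\eps^2)$ to both averages.

For \eqref{eq:pool}, the variable $(n^2\rho)^{-1}\sum_{j,k}\varphi^\circ_{jk}F_{jk}$ has second moment at most $CL_1^2\eps^4$. The linear terms containing $\bar\varphi_{jk}$ have the form \eqref{eq:lin}. The term containing $\varphi^\circ_{jk}\partial_1F_{jk}$ is at most
\[
\frac1{n^2\rho}\Bigl(\sum_j\|\delta_j\|^2\Bigr)^{1/2}\Bigl(\sum_j\Bigl\|\sum_k\varphi^\circ_{jk}\partial_1F_{jk}\Bigr\|^2\Bigr)^{1/2}.
\]
The last sum has mean at most $Cn^2\rho L_1^2$, so this is $O_P(\tau_n)$. The term containing $\partial_2F_{jk}$ is handled in the same way.

For \eqref{eq:row}, the term containing $\bar\varphi_{ij}\partial_1F_{ij}$ is the one displayed, and the term containing $\bar\varphi_{ij}\partial_2F_{ij}$ has the form \eqref{eq:lin}. The vector $(n\rho)^{-1}\sum_j\varphi^\circ_{ij}\partial_1F_{ij}$ has second moment at most $CL_1^2\eps^2$ and multiplies $\delta_i=O_P(\eps)$. It remains to bound $(n\rho)^{-1}\sum_j\varphi^\circ_{ij}\partial_2F_{ij}\delta_j$. With $\delta_j'$ in place of $\delta_j$, its second moment given $A'$ is at most
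\[
CL_1^2\rho(n\rho)^{-2}\sum_j\|\delta_j'\|^2=O_P(L_1^2\eps^4).
\]
The replacement costs at most $CL_1(n\rho)^{-1}\{\sum_j(\varphi_{ij}^\circ)^2\}^{1/2}O_P(\eps)$, and $\E\sum_j(\varphi_{ij}^\circ)^2\le Cn\rho$. Both parts are $O_P(\tau_n)$.
\end{proof}

\subsection{Approximation of the score}

Suppose Assumption \ref{as:family} holds. Fix a compact interval $\cT_1\subset\cT$ whose interior contains $\cT_0$. If $\sup_t\int\varphi^2d\Lambda_t<\infty$, then
\begin{equation}\label{eq:deriv}
\frac d{dt}\int\varphi\,d\Lambda_t=\int\varphi s_t\,d\Lambda_t .
\end{equation}
Indeed, the difference quotient is the inner product of $(f_{t+h}^{1/2}-f_t^{1/2})/h$, which converges in $L^2$, and $\varphi(f_{t+h}^{1/2}+f_t^{1/2})$, which converges weakly. In particular,
\begin{equation}\label{eq:ids}
\E_ts_{nt}=0,\qquad\E_t(as_{nt})=\rho,\qquad\E_t(\phi s_{nt})=\rho m'(t),\qquad\text{where }m(t)=\int\phi\,d\Lambda_t .
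\end{equation}
Since $\phi(0)=0$, we have $\E_t\phi=\rho m(t)$. Put $\Gamma(t)=\rho^{-1}\mathrm{cov}_t(\phi)$.

On $\cT_1$, the function $\cI_n$ converges uniformly to the continuous function $\int s_t^2d\Lambda_t$. By \eqref{eq:deriv} and the fourth moment bound, $v_n$ is $C$-Lipschitz and $\Gamma$ is $L$-Lipschitz there. The function $m$ and its first five derivatives are bounded by $L$. Using a fixed smooth cutoff on the trigonometric coordinates, we extend $m$ from $\cT_1$ to $\R$, keeping its first coordinate equal to $t$. The same bounds then hold on all cells.

Define $\beta(t)=\{\Gamma(t)+K^{-1}I\}^{-1}m'(t)$, so that $\|\beta(t)\|\le L$. By \eqref{eq:ids},
\begin{equation}\label{eq:risk}
R_n(\beta,t):=\rho^{-1}\E_t\bigl[\beta\T\{\phi-\rho m(t)\}-s_{nt}\bigr]^2=\cI_n(t)-2\beta\T m'(t)+\beta\T\Gamma(t)\beta .
\end{equation}

\begin{lemma}\label{lem:approx}
Suppose Assumption \ref{as:family} holds and $n\rho\to\infty$. Then:
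\begin{enumerate}[(a),noitemsep,topsep=0pt]
\item $R_n(\beta(t'),t)\to0$ uniformly over $t,t'\in\cT_1$ with $|t-t'|\le b$.
\item $\lim_{M\to\infty}\limsup_n\sup_{t\in\cT_1}\rho^{-1}\E_t\{s_{nt}^21(|s_{nt}|>M)\}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $g\in L^2(\Lambda_t)$ is orthogonal to $\sin(\omega_qa)$ and $1-\cos(\omega_qa)$ for all $q$. The signed measure $g\Lambda_t$ then has a constant Fourier transform, so it is a multiple of $\delta_0$. Hence these functions span a dense subspace of $L^2(\Lambda_t)$ in the sparse case. In the dense case they do so together with the constants, and $\int s_t\,d\Lambda_t=0$.

Let $\bar\rho=\lim\rho_n\in\{0,1\}$. For a fixed $\beta$ supported on finitely many trigonometric coordinates, \eqref{eq:risk} converges uniformly on $\cT_1$ to the continuous function
\[
t\mapsto\int\bigl[\beta\T\{\phi-\bar\rho m(t)\}-s_t\bigr]^2d\Lambda_t .
\]
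At each $t$, this can be made smaller than a given $\eta>0$. By compactness, there is a finite set $\mathcal B$ of such vectors with $\sup_t\min_{\beta\in\mathcal B}R_n(\beta,t)\le2\eta$ for large $n$.

The vector $\beta(t)$ minimizes $R_n(\beta,t)+K^{-1}\|\beta\|^2$, and $K\to\infty$. Hence $\sup_tR_n(\beta(t),t)\to0$. By \eqref{eq:risk}, moving the second argument by at most $b$ changes the value by at most $o(1)+Lb$. This proves (a).

For (b), use $s^21(|s|>M)\le4(s-g)^2+4g^21(|g|>M/2)$ with $g=\beta\T\{\phi-\rho m(t)\}$ and $\beta\in\mathcal B$. These functions $g$ are uniformly bounded, so the supremum is at most $8\eta$ for large $M$ and $n$.
\end{proof}

\subsection{Accuracy of the learned score}

\begin{lemma}\label{lem:learn}
Suppose Assumptions \ref{as:model} and \ref{as:family} hold. There are deterministic vectors $c_l$ and random vectors $\hat c_l$, with $\max_l\|c_l\|\le L$ and $\max_l\|\hat c_l-c_l\|=O_P(Lb)$, for which the following holds. Put
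\[
\bar\psi(a,t)=\sum_l\chi_l(t)c_l\T\{\phi(a)-\rho m(t)\},\qquad\bar J(t)=\sum_l\chi_l(t)c_l\T m'(t).
\]
Uniformly in $a\in\R$ and $|t|\le r^2$,
\begin{equation}\label{eq:center}
\hat\psi_i(a,t)=\sum_l\chi_l(t)\hat c_l\T\{\phi(a)-\rho m(t)\}+O_P(\rho Lb^4),\qquad\hat J_i(t)=\bar J(t)+O_P(Lb).
\end{equation}
Moreover,
\begin{equation}\label{eq:l2}
\frac1{n\rho}\sum_j\E\{\bar\psi(A_{ij},t_{ij})-\psi_{ij}\}^2\to0,\qquad\frac1n\sum_j|\bar J(t_{ij})-J_{ij}|\to0 .
\end{equation}
\end{lemma}

\begin{proof}
All bounds below are uniform over the cells.

\emph{Pooled quantities.} Each coordinate of $\phi(a)$ is at most $K|a|$ in absolute value. Apply \eqref{eq:pool} with $\varphi$ equal to the constant $\rho$, a coordinate of $\phi/K$, or a product of two such coordinates. Take $F(x,y)$ to be an entry of $(\chi_lz_lz_l\T)(x\T y)$. Here $N\le L/b$, $L_1\le C/b$ and $L_2\le C/b^2$, so the error is $O_P(L\eps^2b^{-2})=O_P(Lb^5)$. In particular,
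\[
\hat M_l=M_l+O_P(Lb^5),\qquad\hat B_l=\int\chi_lmz_l\T d\mu_n+O_P(Lb^5),\qquad\hat\theta_l=\theta_l+O_P(Lb^4).
\]

Call a cell active if $\lambda_{\min}(M_l)\ge\gamma/2$. W.p.a.1, all inactive cells have $\hat\theta_l=\theta_l=0$, and all active cells have $\lambda_{\min}(\hat M_l)\ge\gamma/4$. An active cell meets $\cT_0$, so it lies in $\cT_1$ for large $n$.

On an active cell, Taylor's theorem gives a matrix $P_l$ with $\|P_l\|\le L$, $m=P_lz_l+O(Lb^5)$ and $m'=P_lz_l'+O(Lb^4)$. Thus $\hat B_l-P_l\hat M_l=O_P(Lb^5)$ and $\hat B_l\hat M_l^{-1}-P_l=O_P(Lb^4)$. Since $\|z_l'\|\le C/b$ on the cell,
\begin{equation}\label{eq:m}
\hat m_l-m=O_P(Lb^4),\qquad\hat m_l'-m'=O_P(Lb^3)\qquad\text{on cell }l .
\end{equation}
The total weight $\int\chi_l\,d\mu_n$ is a diagonal entry of $M_l$, so it is at least $\gamma/2$. Hence the weighted means of $\phi/\rho$ and $\phi\phi\T/\rho$ are within $O_P(Lb^4)$ of the corresponding cell averages of $m(t)$ and $\int\phi\phi\T d\Lambda_t$. These functions are $L$-Lipschitz, so $\hat\Gamma_l=\Gamma(lb)+O_P(Lb)$. Both matrices are positive semidefinite, and therefore $\hat\beta_l=\beta(lb)+O_P(Lb)$.

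\emph{Row quantities.} Let
\[
\nu_l=\frac1n\sum_j\chi_l(t_{ij}),\qquad w_l=\frac{\gamma+\nu_l}{\gamma+n^{-1}\sum_j\chi_l(t_{ij})v_n(t_{ij})}\in[c,C].
\]
Replacing $\ttt_{ij}$ by $t_{ij}$ changes the numerator and denominator of $\hat w_{il}$ by at most
\[
Cb^{-1}(n\rho)^{-1}\sum_j\bar a_{ij}(\|\delta_i\|+\|\delta_j\|)=O_P(\eps/b),
\]
by Lemma \ref{lem:embed}(c) and the Cauchy--Schwarz inequality. After this replacement, the denominator has variance $O(\eps^2)$, and its mean is the denominator of $w_l$. Its largest deviation over the cells is $O_P(\eps b^{-1/2})$. Hence $\hat w_{il}-w_l=O_P\{\eps/(b\gamma)\}=O_P(Lb^{3/2})$.

Now put $\hat c_l=\hat\theta_l\hat\beta_l+(1-\hat\theta_l)\hat w_{il}e_1$ and $c_l=\theta_l\beta(lb)+(1-\theta_l)w_le_1$, omitting the first terms on inactive cells. The stated bounds on these vectors follow. Since $e_1\T\{\phi(a)-\rho m(t)\}=a-\rho t$, the estimates \eqref{eq:m} give \eqref{eq:center}.

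\emph{Approximation.} By Jensen's inequality,
\[
\rho^{-1}\E\{\bar\psi(A_{ij},t_{ij})-\psi_{ij}\}^2\le\sum_l\chi_l(t_{ij})\bigl\{\theta_lR_n(\beta(lb),t_{ij})+C|w_l-1/v_n(t_{ij})|\bigr\}.
\]
The first part tends to zero uniformly by Lemma \ref{lem:approx}(a). If $\chi_l(t_{ij})>0$, the Lipschitz property of $v_n$ gives $|w_l-1/v_n(t_{ij})|\le C\{b+\gamma/(\gamma+\nu_l)\}$. The average of the second part over $j$ is thus at most
\[
Cb+C\sum_l\frac{\nu_l\gamma}{\gamma+\nu_l}\le Cb+C\gamma/b\to0 .
\]
This proves the first limit in \eqref{eq:l2}. By \eqref{eq:ids},
\[
\bar J(t_{ij})-J_{ij}=\rho^{-1}\E\bigl[\{\bar\psi(A_{ij},t_{ij})-\psi_{ij}\}s_{nt_{ij}}(A_{ij})\bigr],
\]
so the Cauchy--Schwarz inequality gives the second.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:Z}}

We first treat case (L).

\emph{The matrices.} Let $\lambda(a)=(a-\rho t)/v_n(t)$. By \eqref{eq:ids}, $\E_t\lambda^2=\E_t(\lambda s_{nt})=\rho/v_n(t)$. Hence $s_{nt}-\lambda$ is orthogonal to $\lambda$, and $\cI_n\ge1/v_n$. With $\cI_n$ and $v_n$ evaluated at $t_{ij}$,
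\begin{equation}\label{eq:JV}
J_{ij}=\frac1{v_n}+\theta_{ij}\Bigl(\cI_n-\frac1{v_n}\Bigr),\qquad
\frac{\E\psi_{ij}^2}\rho=\frac1{v_n}+\theta_{ij}^2\Bigl(\cI_n-\frac1{v_n}\Bigr).
\end{equation}
It follows that $cI\preceq\SL\preceq\Omega_{in}\preceq G_{in}\preceq\SF\preceq CI$. This gives the eigenvalue bounds and \eqref{eq:order}.

\emph{The estimating function.} Define
\[
\tilde Y_l=\frac1{n\rho}\sum_j\chi_l(\ttt_{ij})\,\tx_j\{\phi(A_{ij})-\rho m(\ttt_{ij})\}\T,
\]
and define $Y_l$ in the same way with $t_{ij},x_j$ in place of $\ttt_{ij},\tx_j$. Since $Lb^4=o(\eps)$, \eqref{eq:center} gives
\[
\frac1{n\rho}\sum_j\hat\psi_i(A_{ij},\ttt_{ij})\tx_j=\sum_l\tilde Y_l\hat c_l+o_P(\eps).
\]
Apply \eqref{eq:row} coordinatewise to the pairs
\[
\bigl(\phi/K,\ \chi_l(x\T y)\,y\bigr)\qquad\text{and}\qquad\bigl(\rho,\ \chi_l(x\T y)\,y\,m(x\T y)\T\bigr).
\]
Because $\E\phi(A_{ij})=\rho m(t_{ij})$, the terms containing $\chi_l'$ cancel. Uniformly in $l$,
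\[
\tilde Y_l=Y_l-\frac1n\sum_j\chi_l(t_{ij})(x_j\T\delta_i)\,x_jm'(t_{ij})\T+O_P(Lb^5).
\]
After multiplication by $\hat c_l$, the errors sum over the cells to $O_P(Lb^4)=o_P(\eps)$.

Next we replace $\hat c_l$ by $c_l$. Since $\sum_l\chi_l^2\le1$, we have $\sum_l\E\|Y_l\|_{\mathrm F}^2\le L\eps^2$, so $\sum_l\|Y_l\|=O_P(L\eps b^{-1/2})$. The replacement therefore costs $O_P(L\eps b^{1/2})$ in the terms $Y_l$, and $O_P(L\eps b)$ in the terms containing $\delta_i$. Both $\bar\psi(A_{ij},t_{ij})$ and $\psi_{ij}$ are centered functions of $A_{ij}$. By \eqref{eq:l2} and Chebyshev's inequality,
\begin{equation}\label{eq:score}
\frac1{n\rho}\sum_j\hat\psi_i(A_{ij},\ttt_{ij})\tx_j=\frac1{n\rho}\sum_j\psi_{ij}x_j-G_{in}\delta_i+o_P(\eps).
\end{equation}

\emph{The slope.} The function $\bar J$ is bounded by $L$ and is $(L/b)$-Lipschitz. Also $n^{-1}\sum_j(\|\delta_i\|+\|\delta_j\|)=O_P(\eps)$. By \eqref{eq:center} and \eqref{eq:l2},
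\begin{equation}\label{eq:G}
\hat G_i=G_{in}+o_P(1),\qquad\max_j|\hat J_i(\ttt_{ij})|=O_P(L).
\end{equation}
Substituting \eqref{eq:score} and \eqref{eq:G} into \eqref{eq:Z} cancels $\delta_i$ up to $o_P(\eps)$ and proves the expansion.

We have $|\psi_{ij}|\le\max\{|s_{nt_{ij}}(A_{ij})|,C|E_{ij}|\}$. By Lemma \ref{lem:approx}(b) and the fourth moment bound, the array $(\eps\psi_{ij}x_j)_j$ satisfies Lindeberg's condition. This proves the normal limit.

In case (F), take $\phi(a)=a$ and $m(t)=t$, and replace the sum over cells by a single term with $\chi_l=h_n$ and $\hat c_l=c_l=1$. Then \eqref{eq:center} and \eqref{eq:l2} hold with zero error. The derivations of \eqref{eq:score} and \eqref{eq:G} use only Assumption \ref{as:model} and $\E A_{ij}=\rho t_{ij}$. The eigenvalue bounds and Lindeberg's condition follow from Assumption \ref{as:model}(i) and (iii). \qed

\subsection{Proofs of Theorems \ref{thm:bvm} and \ref{thm:cover}}

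\emph{Sample second moments.} By \eqref{eq:center}, uniformly in $j$,
\[
\|g_{ij}(\tx_i)-\bar\psi(A_{ij},t_{ij})x_j\|\le L(\rho+|A_{ij}|)\bigl\{O_P(b)+(\|\delta_i\|+\|\delta_j\|)/b\bigr\}.
\]
Also $\max_j\|g_{ij}(\hat x_i)-g_{ij}(\tx_i)\|=O_P(L\rho\eps)$. By Lemma \ref{lem:embed}(c) and \eqref{eq:l2},
\[
\eps^2\sum_j\|g_{ij}(x)-\psi_{ij}x_j\|^2=o_P(1)\qquad\text{for }x\in\{\tx_i,\hat x_i\}.
\]
Lindeberg's condition gives $\eps^2\sum_j\psi_{ij}^2x_jx_j\T=\Omega_{in}+o_P(1)$ and $\eps\max_j|\psi_{ij}|=o_P(1)$. Hence, at both points,
\begin{equation}\label{eq:Om}
\eps^2\sum_jg_{ij}(x)g_{ij}(x)\T=\Omega_{in}+o_P(1),\qquad\eps\max_j\|g_{ij}(x)\|=o_P(1).
\end{equation}

\emph{The criteria.} W.p.a.1, $\Theta$ contains a ball of fixed radius around $\hat x_i$. Let $q_n(u)=\ell_{in}(\hat x_i+\eps u)-\ell_{in}(\hat x_i)$ and $\mathcal U_n=\{u:\hat x_i+\eps u\in\Theta\}$. We claim that, for every $M$,
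\begin{equation}\label{eq:claims}
\sup_{\|u\|\le M}\Bigl|q_n(u)+\frac12u\T\Sigma_{in}u\Bigr|=o_P(1),\qquad q_n(u)\le C-c\|u\|\ \text{ on }\mathcal U_n\ \text{ w.p.a.1}.
\end{equation}
Write
\[
y_j=\eps g_{ij}(\hat x_i+\eps u)=\eps g_{ij}(\hat x_i)-H_ju,\qquad H_j=n^{-1}\hat J_i(\ttt_{ij})\tx_j\tx_j\T .
\]
Then $\bar y:=\sum_jy_j=-\hat G_iu$. For the M-criterion, $q_n(u)=-u\T\hat G_iu/2$. The GMM criterion is also exactly quadratic. In both cases, \eqref{eq:claims} follows from \eqref{eq:G} and \eqref{eq:Om}.

For ETEL, uniform weights are feasible at $\hat x_i$, so $q_n(u)=\sum_j\log(np_j)$. We have $\max_j\|H_j\|=O_P(L/n)$, and $\|u\|\le2r\sqrt n$ on $\mathcal U_n$ w.p.a.1. Thus $\max_j\|y_j\|=o_P(1)$ uniformly on $\mathcal U_n$. Uniformly for bounded $u$ and $\lambda$, \eqref{eq:Om} gives
\[
f(\lambda):=\sum_j(e^{\lambda\T y_j}-1)=\lambda\T\bar y+\tfrac12\lambda\T\Omega_{in}\lambda+o_P(1).
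\]
Since $f$ is convex, w.p.a.1 it has a minimizer $\hat\lambda=-\Omega_{in}^{-1}\bar y+o_P(1)$, uniformly for bounded $u$. The weights $p_j\propto e^{\hat\lambda\T y_j}$ satisfy the constraint and maximize the entropy. Therefore
\[
q_n(u)=\hat\lambda\T\bar y-n\log\{1+f(\hat\lambda)/n\}=-\tfrac12\bar y\T\Omega_{in}^{-1}\bar y+o_P(1),
\]
which is the first claim.

For the second claim we use the dual bound for empirical likelihood; compare \citet{owen}. Let $u\ne0$ and $e=\bar y/\|\bar y\|$. Any feasible weights satisfy $\sum_jp_j(1+e\T y_j)=1$. On the event $\max_j\|y_j\|\le1/2$, the arithmetic--geometric mean inequality yields
\[
\sum_j\log(np_j)\le-\sum_j\log(1+e\T y_j)\le-\|\bar y\|+\sum_j\|y_j\|^2 .
\]
W.p.a.1, the right side is at most $-c\|u\|+C+O_P(L/n)\|u\|^2$. The last term is $o_P(1)\|u\|$ on $\mathcal U_n$. This proves \eqref{eq:claims}.

\emph{The posterior.} The density $\pi^*_{in}(u\mid A)$ is proportional to
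\[
e^{q_n(u)}\,\frac{\pi\{W(\hat x_i+\eps u)\}}{\pi(W\hat x_i)}\,1(u\in\mathcal U_n).
\]
The prior is uniformly continuous and bounded away from zero. By \eqref{eq:claims}, this function differs from $\exp(-u\T\Sigma_{in}u/2)$ by $o_P(1)$ uniformly on bounded sets, and both are at most $Ce^{-c\|u\|}$ w.p.a.1. The integral of the absolute difference against $1+\|u\|^\kappa$ is therefore $o_P(1)$. Normalizing proves Theorem \ref{thm:bvm}.

Taking $\kappa=2$ shows that the posterior mean of $u$ is $o_P(1)$ and that its covariance is $\Sigma_{in}^{-1}+o_P(1)$. For each criterion in the coverage statement, $\Sigma_{in}-V_{in}^{-1}\to0$. By Theorem \ref{thm:Z}, the quadratic form defining $\mathcal E_{in}$, evaluated at the true row, converges in law to $\chi^2_d$. This proves Theorem \ref{thm:cover}. \qed

\subsection{Proof of Proposition \ref{prop:design}}

For rows in a finite set, let $\cD$ be the set of their inner products.

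For i.i.d.\ rows, let $\mu$ be the law of $x_1\T x_2$. Apply Hoeffding's inequality for $U$-statistics at $n$ equally spaced quantiles of $\mu$. By the Borel--Cantelli lemma, almost surely $|\mu_n(B)-\mu(B)|=O(n^{-1/3})=o(b)$, uniformly over intervals $B$.

Let $\mathcal S_c$ be the set of $t$ such that $\mu(B)\ge2ch$ for every $h\le c$ and every interval $B\subset[t-2h,t+2h]$ of length $h/9$. These sets increase as $c\downarrow0$. Their union contains each Lebesgue point at which the density is positive, so it has $\mu$-measure one. Hence, for $j\neq i$, $\Pp(x_i\T x_j\in\mathcal S_c\mid x_i)\to1$ almost surely as $c\downarrow0$. The strong law of large numbers, applied conditionally on $x_i$ for rational $c$, gives Assumption \ref{as:design}(ii). \qed

\subsection{Proof of Theorem \ref{thm:eff}}

(a) For large $n$, a cell containing a point of $\cD$ contains no other signal value. Its matrix $M_l$ has rank at most one. Hence $\theta_{ij}=0$ whenever $t_{ij}\in\cD$.

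Now let $j$ satisfy the inequality in Assumption \ref{as:design}(ii), and let $\chi_l(t_{ij})>0$. Split $[(l-\frac12)b,(l+\frac12)b]$ into nine equal intervals and keep the five odd-numbered ones. Each has $\mu_n$-mass at least $c_\eta b$, and $\chi_l\ge c$ on it. For any choice of one point $t_q$ from each, the Vandermonde determinant shows that $\sum_qz_l(t_q)z_l(t_q)\T\succeq cI$. Averaging over the choices gives $\lambda_{\min}(M_l)\ge cc_\eta b\ge2\gamma$ for large $n$. Thus $\theta_{ij}=1$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:gate}
\frac1n\sum_j|\theta_{ij}-1(t_{ij}\notin\cD)|\to0 .
\end{equation}
Part (a) now follows from \eqref{eq:JV} and Theorems \ref{thm:bvm} and \ref{thm:cover}.

\medskip
(b) \emph{Local asymptotic normality.} We follow the proof of Theorem 7.2 in \citet{vdv}. Let $f_{nt}$ be the density of $Q_{nt}$, fix $u$, and put $h_j=\eps u\T x_j$. By Assumption \ref{as:family}(ii), uniformly in $j$ and $t\in\cT_0$,
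\[
\bigl\|f_{n,t+h_j}^{1/2}-f_{nt}^{1/2}-\tfrac12h_js_{nt}f_{nt}^{1/2}\bigr\|_{L^2}^2=o(\rho\eps^2)=o(1/n).
\]
In the sparse case, the atom at zero contributes only $O(\rho^2\eps^2)$ to the left side. For $j\ne i$, let $R_j=(f_{n,t_{ij}+h_j}/f_{nt_{ij}})^{1/2}(A_{ij})-1$, and put
\[
\zeta_n=\eps\sum_{j\ne i}s_{nt_{ij}}(A_{ij})x_j .
\]
The preceding bound gives $\sum_j\E\{R_j-\frac12h_js_{nt_{ij}}(A_{ij})\}^2\to0$ and
\[
2\sum_j\E R_j=-\sum_j\|f_{n,t_{ij}+h_j}^{1/2}-f_{nt_{ij}}^{1/2}\|_{L^2}^2=-\tfrac14u\T\SF u+o(1).
\]
By Lemma \ref{lem:approx}(b), we also have $\max_j|R_j|=o_P(1)$, $\sum_jR_j^2=\frac14u\T\SF u+o_P(1)$ and $(\SF)^{-1/2}\zeta_n\Rightarrow\mathrm N(0,I_d)$. The likelihood ratio $\mathsf L_n(u)$ of $(A_{ij})_{j\ne i}$ thus satisfies
\begin{equation}\label{eq:lan}
\log\mathsf L_n(u)=2\sum_j\log(1+R_j)=u\T\zeta_n-\tfrac12u\T\SF u+o_P(1).
\end{equation}
The law of $A_{ii}$ changes by $O(n^{-1/2})$ in Hellinger distance, and entries outside row and column $i$ are unaffected. So \eqref{eq:lan} also holds for the likelihood ratio of $A$. The same argument applies to any compatible $\Lambda'$, with its own scores.

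\emph{Regularity.} A compatible $\Lambda'$ gives the same law of $A$ at $u=0$. By (a), the limit of $\eps^{-1}(\hat x_i-x_i)$ under this law is $\mathrm N\{0,(\Sigma^*)^{-1}\}$. Apply Theorem \ref{thm:Z} and \eqref{eq:lan} with $\Lambda'$. Since $\E\{\psi_{ij}s_{nt_{ij}}(A_{ij})\}=\rho J_{ij}$, the covariance between the leading term of the expansion and $\zeta_n$ tends to $I_d$. By Lindeberg's theorem, the two are jointly asymptotically normal along subsequences on which their covariances converge. Le Cam's third lemma shows that the limit under $\Pp_{u,\Lambda'}$ is the limit at $u=0$ shifted by $u$. Hence the estimator is regular.

\emph{A least favorable family.} Fix $\eta>0$. Let $\tau\in\cD$ occur as a signal value for infinitely many $n$; other points of $\cD$ play no role. Then $v(\tau)=\lim v_n(\tau)>0$. Truncate $(a-\bar\rho\tau)/v(\tau)$, recenter it in the dense case, and rescale it. This gives a bounded function $\sigma$ with
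\[
\int a\sigma\,d\Lambda_\tau=1,\qquad\bar\rho\int\sigma\,d\Lambda_\tau=0,\qquad\Bigl|\int\sigma^2d\Lambda_\tau-\frac1{v(\tau)}\Bigr|\le\eta .
\]
Choose a neighborhood of $\tau$ in $\cT$, of radius less than $\delta/2$, on which $|(t-\tau)\sigma|\le1/2$. Take it small enough to exclude the other points of $\cD$ and their neighborhoods. Let $\vartheta(t)\in[0,\pi/2]$ be smooth, equal to $0$ near $\tau$, and equal to $\pi/2$ outside a compact subset of the neighborhood. On the neighborhood, set
\[
\Lambda'_t=\cos^2\vartheta(t)\,\{1+(t-\tau)\sigma\}\Lambda_\tau+\sin^2\vartheta(t)\,\Lambda_t .
\]
Do this for each such $\tau$, and put $\Lambda'_t=\Lambda_t$ elsewhere.

The family $\Lambda'$ satisfies \eqref{eq:family} and Assumption \ref{as:family}(i) and (iii). It agrees with $\Lambda$ at all signal values, by Assumption \ref{as:design}(i). To check Assumption \ref{as:family}(ii), write its root density as $(\alpha_{1t}^2+\alpha_{2t}^2)^{1/2}$, where $\alpha_{1t}$ and $\alpha_{2t}$ are the root densities of the two summands. These are continuously differentiable curves in $L^2$, and each derivative vanishes wherever its curve does. The Euclidean norm on $\R^2$ is Lipschitz, and smooth away from the origin. Dominated convergence then shows that the root density is continuously differentiable in $L^2$. So $\Lambda'$ is compatible.

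The score of $\Lambda'$ is $\sigma$ at $\tau$, and it is $s_t$ at signal values outside $\cD$. Along a subsequence, its information matrix in \eqref{eq:lan} therefore converges to some $\Sigma_\eta$ with $\|\Sigma_\eta-\Sigma^*\|\le C\eta$.

H\'ajek's convolution theorem \citep[Theorem 3.11.2]{vw} states that, in a locally asymptotically normal sequence with nonsingular information $\Sigma_\eta$, the limit of a regular estimator is $\mathrm N(0,\Sigma_\eta^{-1})$ convolved with a probability measure. Let $\hat{\mathcal L}$ be the characteristic function of the limit of a regular sequence. Then $\hat{\mathcal L}(y)\exp(y\T\Sigma_\eta^{-1}y/2)$ is a characteristic function for every small $\eta$. Letting $\eta\to0$ and using L\'evy's continuity theorem gives the same statement for $\Sigma^*$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Use the coordinate $u=(x-x_i)/\eps$. Set $\mathsf L_n(u)=0$ outside the oracle's parameter set, which contains a ball of fixed radius around $x_i$. Define
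\[
S_n=\eps\sum_{j\ne i}\{A_{ij}1(|A_{ij}|\le1/\eps)-\rho t_{ij}\}x_j .
\]
Under any admissible $u$, the fourth moment bound shows that $S_n$ has mean $n^{-1}\sum_{j\ne i}x_jx_j\T u+O(\eps^2)$. Its variance and its summands are bounded. Thus $S_n=O_P(1)$ at $u=0$, and Bernstein's inequality gives
\begin{equation}\label{eq:tail}
\E\{1(\|S_n\|\le M)\,\mathsf L_n(u)\}\le\Pp_u(\|S_n\|\le M)\le C_Me^{-c\|u\|},
\end{equation}
where $\Pp_u$ is the law of $(A_{ij})_{j\ne i}$ under $u$.

Let $\bar{\mathsf L}_n(u)=\exp(u\T\zeta_n-u\T\SF u/2)$, and let $\mathcal A_n$ be the event that $\|S_n\|\le M$ and $\|\zeta_n\|\le M$. For fixed $u$, the variable $\mathsf L_n(u)$ has mean at most one, and by \eqref{eq:lan} all its limits in law have mean one. It is therefore uniformly integrable. On $\mathcal A_n$ we have $\bar{\mathsf L}_n(u)\le\exp(M\|u\|-c\|u\|^2)$. By \eqref{eq:lan},
\[
\E\{1_{\mathcal A_n}|\mathsf L_n(u)-\bar{\mathsf L}_n(u)|\}\to0 .
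\]
By \eqref{eq:tail} and dominated convergence, the integral of this expectation over $u$ tends to zero. Since $\Pp(\mathcal A_n)$ can be made arbitrarily close to one, $\int|\mathsf L_n-\bar{\mathsf L}_n|\,du=o_P(1)$. With Assumption \ref{as:prior}, this shows that the oracle posterior of $u$ is within $o_P(1)$ in total variation of
\[
\mathrm N\{(\SF)^{-1}\zeta_n,(\SF)^{-1}\}.
\]

When $\cD=\emptyset$, Theorem \ref{thm:Z} and \eqref{eq:gate} give $(\hat x_i-x_i)/\eps=(\SF)^{-1}\zeta_n+o_P(1)$. By Theorem \ref{thm:eff}(a), the generalized posterior of $u$ is within $o_P(1)$ of the same normal law. \qed

\end{document}
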